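\documentclass[runningheads]{llncs}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{{\cal U}}
\newcommand{\Y}{{\cal Y}}
\newcommand{\Z}{{\cal Z}}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}

\renewenvironment{proof}[1]{\par\medskip\noindent{\em Proof#1.\ \ }\ignorespaces}%
{\nobreak\hfill\mbox{\ \ $\Box$}\par\medskip}

\begin{document}
\title{Sharp H\"older Exponents in Bang-Bang Affine Optimal Control Problems with Terminal Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp H\"older Exponents with Terminal Constraints}
\institute{}
\maketitle

\begin{abstract}
Dom\'inguez Corella and Veliov gave conditions under which the optimality map of a bang-bang affine problem with free end state is H\"older strongly metrically sub-regular with exponent $1/\nu^2$, in a metric that locates the switchings. Here $\nu$ bounds the order of the zeros of the switching function. We determine what becomes of this exponent under $q\ge1$ terminal equality constraints. Assume their condition on the zeros, a primal-dual form of their growth condition, and piecewise smoothness in time. Then sub-regularity holds if and only if the multiplier is unique, and it holds with exponent $1/(\omega\nu^q-1)$. Here $\omega=\nu+1$ for data of class $C^{1,1}$ in the state, $\omega=2$ for convex problems, and $\omega=1+1/\nu$ for linear ones. For all $\nu\ge2$ and $q\ge1$, examples show that none of the three exponents can be improved. For even $\nu$ the last one is attained by a chain of integrators with a single input. The exponential loss concerns the location of the switchings and the adjoint variables: in $L^1$ the control keeps an exponent larger than $1/(\nu+1)$.
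\end{abstract}

%################################################################
\section{Introduction}

We study the affine optimal control problem
\begin{equation}\label{Ecost}
\min_{u\in\U}\Big\{l(x(T))+\int_0^T\big[w(t,x(t))+\langle s(t,x(t)),u(t)\rangle\big]\dd t\Big\},
\end{equation}
with the state equation and the terminal constraint
\begin{equation}\label{Estate}
\dot x(t)=a(t,x(t))+B(t,x(t))u(t),\qquad x(0)=x_0,\qquad h(x(T))=0.
\end{equation}
The horizon $T>0$ and the point $x_0\in\R^n$ are given, $\U$ consists of the measurable functions from $[0,T]$ to a set $U\subset\R^m$, and $h$ maps $\R^n$ to $\R^q$, $q\ge1$.

\begin{assumption}\label{A1}
$U$ is a convex compact polyhedron with at least two vertices. The functions $a,B,w,s,l,h$ are measurable in $t$ and differentiable in $x$. For $x$ in any bounded set, they and their first derivatives in $x$ are bounded and Lipschitz in $x$, uniformly in $t$.
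\end{assumption}

Put $f:=a+Bu$ and $H:=w+\langle s,u\rangle+\langle p,f\rangle$. In normal form, the Pontryagin principle is the inclusion $0\in\Phi(y)$ for $y=(x,p,u,\lambda)$, where $\lambda\in\R^q$ and
\begin{equation}\label{Emap}
\Phi(x,p,u,\lambda):=\left(\begin{array}{c}
-\dot x+f(\cdot,x,u)\\
x(0)-x_0\\
\dot p+\nabla_xH(\cdot,x,p,u)\\
p(T)-\nabla l(x(T))-h'(x(T))^\top\lambda\\
\nabla_uH(\cdot,x,p)+N_\U(u)\\
h(x(T))
\end{array}\right).
\end{equation}
The set $N_\U(u)$ consists of the $L^\infty$ functions whose value lies in the normal cone $N_U(u(t))$ for a.e.\ $t$. We are concerned with the following property of this \emph{optimality map}; see \cite{CDK} for the general theory.

\begin{definition}\label{D1}
A set-valued map $\Phi$ from a metric space $(\Y,d_\Y)$ to a normed space $\Z$ is H\"older strongly metrically sub-regular (HSMs-R) at $\hat y$ with exponent $\theta>0$ if $0\in\Phi(\hat y)$ and there are $b,\kappa>0$ such that
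\[
d_\Y(y,\hat y)\le\kappa\|z\|^\theta\quad\mbox{whenever}\quad z\in\Phi(y),\quad d_\Y(y,\hat y)\le b,\quad\|z\|\le b.
\]
\end{definition}

For affine problems with free end state and the $L^1$-metric on controls, H\"older estimates are known in the linear and linear-quadratic cases \cite{QV,PSV}, and Lipschitz estimates in the nonlinear case \cite{OV}. Dom\'inguez Corella and Veliov \cite{DV} introduced a finer metric $d^*$, which measures how far from the zeros of the switching function two controls can differ. For nonlinear problems with free end state and zeros of order at most $\nu$, they proved HSMs-R in this metric under a growth condition. Their exponent, $1/\nu^2$, does not depend on any dimension. Endpoint constraints are admitted in work on structural stability, e.g.\ \cite{Pog}, but there the switchings are regular. In mathematical programming, a strict constraint qualification and coercivity give Lipschitz sub-regularity \cite[Theorem 3.2]{JOV}; this result does not cover pointwise control constraints. We know of no H\"older sub-regularity result for (\ref{Ecost})--(\ref{Estate}) with $\nu>1$.

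The present paper shows how far the theorem of \cite{DV} extends to terminal constraints.

(i) Under the condition of \cite{DV} on the zeros, a primal-dual form of its growth condition, and piecewise smoothness in time, $\Phi$ is HSMs-R exactly when the multiplier is unique. The exponent is then
\[
\frac1{\nu^{q+1}+\nu^q-1},\qquad\frac1{2\nu^q-1},\qquad\frac1{\nu^q+\nu^{q-1}-1}
\]
for general, convex and linear problems, respectively (Theorem \ref{T1}).

(ii) For all $\nu\ge2$ and $q\ge1$, each exponent is the best possible in its class (Theorem \ref{T2}). So one linear terminal constraint can destroy the exponent $1/\nu^2$, and no positive exponent serves for all $q$, even in linear problems with polynomial data. For instance, there is a single-input chain of $21$ integrators with $10$ terminal constraints and only double zeros whose best exponent is $1/1535$. The $L^1$-distance of the controls does not reveal this loss, while $d^*$ does.

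Several ideas are borrowed. The use of the growth condition, and the passage from the sign of the switching function to $d^*$, come from \cite{DV}. Lemma \ref{L2} is a quantitative step of facial reduction \cite{BW}, in the spirit of Sturm's error bound for linear matrix inequalities \cite{Sturm}. Our examples realize the chain $\lambda_{i+1}\approx\lambda_i^\nu$, which is the device behind the small H\"older and {\L}ojasiewicz exponents in \cite{Sturm,Kol}.

%################################################################
\section{The main results}

Fix a solution $\hat y=(\hat x,\hat p,\hat u,\hat\lambda)$ of $0\in\Phi(y)$. For $u\in\U$ close to $\hat u$ in $L^1$ and $\lambda\in\R^q$, let $x[u]$ and $p[u,\lambda]$ be the functions that make the first four components of (\ref{Emap}) vanish. Define
\[
\sigma[u,\lambda]:=B(\cdot,x[u])^\top p[u,\lambda]+s(\cdot,x[u]),\qquad G(u):=h(x[u](T)).
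\]
The \emph{switching function} of $\hat y$ is $\hat\sigma:=\sigma[\hat u,\hat\lambda]$. Since $p[\hat u,\lambda]$ is affine in $\lambda$, there is a bounded $(m\times q)$-matrix function $\Psi$ with
\[
\sigma[\hat u,\hat\lambda+\Lambda]=\hat\sigma+\Psi\Lambda,\qquad\Lambda\in\R^q.
\]
We call $\lambda$ a \emph{multiplier} if $0\in\sigma[\hat u,\lambda]+N_\U(\hat u)$. The multipliers form a convex set containing $\hat\lambda$.

\begin{assumption}\label{A2}
There are an integer $\nu\ge1$ and numbers $\gamma_0,\alpha_0>0$ such that
\[
M(u,\lambda):=\int_0^T\langle\sigma[u,\lambda],u-\hat u\rangle\dd t-\langle\lambda-\hat\lambda,G(u)\rangle\ge\gamma_0\|u-\hat u\|_1^{\nu+1}
\]
for all $u\in\U$ and $\lambda\in\R^q$ with $\|u-\hat u\|_1\le\alpha_0$ and $|\lambda-\hat\lambda|\le\alpha_0$.
\end{assumption}

For $\lambda=\hat\lambda$ this is Assumption 2 of \cite{DV} for the terminal cost $l+\langle\hat\lambda,h\rangle$. If $f$ is jointly affine in $(x,u)$ and $h$ is affine, then $M$ does not depend on $\lambda$, and the two assumptions coincide.

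Let $E$ be the set of unit vectors parallel to edges of $U$. For a vertex $v$, let $E(v)\subset E$ consist of the unit vectors pointing from $v$ to its neighbors. We write $\sigma_e:=\langle\sigma,e\rangle$.

\begin{assumption}\label{A3}
(a) The functions $\hat\sigma$ and $\Psi$ are continuous. On each closed interval of some finite partition of $[0,T]$ they have a Lipschitz derivative of order $\nu-1$.

\noindent(b) There are $\mu,\tau_0>0$ such that, whenever $e\in E$ and $\hat\sigma_e(t_0)=0$,
\[
|\hat\sigma_e(t)|\ge\mu|t-t_0|^\nu\quad\mbox{for all }t\in[0,T]\mbox{ with }|t-t_0|\le\tau_0.
\]
\end{assumption}

Part (b) is Assumption 3 of \cite{DV}. If $a,B,w,s$ are of class $C^\nu$ in $(t,x)$, then (b) implies (a), because $\hat u$ is then piecewise constant. The set
\[
Z:=\{t\in[0,T]:\ \hat\sigma_e(t)=0\mbox{ for some }e\in E\}
\]
is finite. Following \cite{DV}, put $\Sigma(\e):=[0,T]\setminus(Z+[-\e,\e])$ and
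\[
d^*(u_1,u_2):=\inf\{\e>0:\ u_1=u_2\mbox{ a.e.\ on }\Sigma(\e)\},\qquad\inf\emptyset:=T.
\]
Since $Z$ is finite and $U$ is bounded, $\|u_1-u_2\|_1\le Cd^*(u_1,u_2)$. We use the space $\Y:=W^{1,1}\times W^{1,1}\times\U\times\R^q$ with
\[
d_\Y(y,\hat y):=\|x-\hat x\|_{1,1}+\|p-\hat p\|_{1,1}+d^*(u,\hat u)+|\lambda-\hat\lambda|,
\]
and the space $\Z:=L^1\times\R^n\times L^1\times\R^n\times L^\infty\times\R^q$, where $\|z\|$ is the sum of the norms of the six components. The fifth component of $z$ is denoted by $\rho$.

The next lemma is \cite[Proposition 4.1]{OV}, in the form of \cite[Lemma 1]{DV}, applied with the terminal cost $l+\langle\hat\lambda,h\rangle$.

\begin{lemma}\label{L1}
Under Assumptions \ref{A1} and \ref{A3}, $\hat u$ is a.e.\ equal to a piecewise constant function with values in the vertices of $U$, and for some $\gamma>0$
\[
\int_0^T\langle\hat\sigma,u-\hat u\rangle\dd t\ge\gamma\|u-\hat u\|_1^{\nu+1}\quad\mbox{for all }u\in\U.
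\]
\end{lemma}

We call the problem \emph{convex} if $f$ is jointly affine in $(x,u)$, $h$ is affine, $s$ does not depend on $x$, and $w(t,\cdot)$ and $l$ are convex. It is \emph{linear} if, in addition, $w(t,\cdot)$ and $l$ are affine. For a convex problem put
\[
\delta x:=x[u]-\hat x,\quad\delta w:=\nabla_xw(\cdot,x[u])-\nabla_xw(\cdot,\hat x),\quad\delta l:=\nabla l(x[u](T))-\nabla l(\hat x(T)).
\]
Integrating the derivative of $\langle p[u,\lambda]-\hat p,\delta x\rangle$ gives
\begin{equation}\label{Econv}
M(u,\lambda)=\int_0^T\langle\hat\sigma,u-\hat u\rangle\dd t+\int_0^T\langle\delta w,\delta x\rangle\dd t+\langle\delta l,\delta x(T)\rangle.
\end{equation}
All three terms are non-negative. By Lemma \ref{L1}, Assumption \ref{A2} is therefore automatic for convex problems that satisfy Assumptions \ref{A1} and \ref{A3}.

Define
\begin{equation}\label{Etheta}
\theta:=\frac1{\omega\nu^q-1},\qquad
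\omega:=\begin{cases}\nu+1&\mbox{for general problems,}\\ 2&\mbox{for convex problems,}\\ 1+1/\nu&\mbox{for linear problems.}\end{cases}
\end{equation}
For $\nu=1$ we have $\theta=1$ in all three classes.

\begin{theorem}\label{T1}
Suppose that Assumptions \ref{A1}--\ref{A3} hold and that $\hat\lambda$ is the only multiplier. Then there are $b,\kappa>0$ such that the conditions
\[
i)\ \ z\in\Phi(y),\qquad ii)\ \ \|u-\hat u\|_1+|\lambda-\hat\lambda|\le b,\qquad iii)\ \ \|z\|\le b
\]
on $y=(x,p,u,\lambda)\in\Y$ and $z\in\Z$ imply
\[
d_\Y(y,\hat y)\le\kappa\|z\|^\theta,\qquad\|u-\hat u\|_1\le\kappa\|z\|^{\frac{1+\theta}{\nu+1}}.
\]
Hence $\Phi$ is HSMs-R at $\hat y$ with exponent $\theta$. If the multiplier is not unique, then $\Phi$ is not HSMs-R at $\hat y$ with any exponent.
\end{theorem}

\begin{theorem}\label{T2}
Let $\nu\ge2$ and $q\ge1$.

\noindent(a) Each of the three classes in (\ref{Etheta}) contains a problem that satisfies Assumptions \ref{A1}--\ref{A3} with a unique multiplier and has the following property. There are $y_k\to\hat y$ and non-zero $z_k\in\Phi(y_k)$, tending to zero and perturbing only the initial state, such that for some $c>0$
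\[
\min\big\{d^*(u_k,\hat u),\ \|p_k-\hat p\|_{1,1},\ |\lambda_k-\hat\lambda|\big\}\ge c\|z_k\|^\theta.
\]
In the linear and convex cases the data are polynomial, and $u_k$ is optimal for the perturbed problem. In the general case the data are polynomial except for $l$, which is of class $C^{1,1}$.

\noindent(b) If $\nu$ is even, there is a linear problem for a chain of $q\nu+1$ integrators with one input that satisfies Assumptions \ref{A1}--\ref{A3} with a unique multiplier, and whose largest exponent of HSMs-R is $1/(\nu^q+\nu^{q-1}-1)$.
\end{theorem}

%################################################################
\section{Proof of Theorem \ref{T1}}

If the multiplier is not unique, then by convexity there are multipliers $\lambda\ne\hat\lambda$ arbitrarily close to $\hat\lambda$. The points $(\hat x,p[\hat u,\lambda],\hat u,\lambda)$ solve $0\in\Phi(y)$ and converge to $\hat y$, which excludes HSMs-R. For the rest of the section the multiplier is unique. The positive constants $c,C$ depend only on the problem and on $\hat y$, and may change from line to line.

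We first localize near $Z$. A vertex $v$ minimizes $\langle\sigma,\cdot\rangle$ on $U$ if and only if $\sigma_e\ge0$ for all $e\in E(v)$. If these inequalities are strict, $v$ is the only minimizer. Since $\hat\sigma$ is continuous, $\hat u$ is a constant vertex on each component of $[0,T]\setminus Z$, and there $\hat\sigma_e>0$ for $e\in E(\hat u(t))$.

Consider the one-sided neighborhoods $t_0\pm(0,\tau]$, $t_0\in Z$, leaving out those that point outwards at $0$ or $T$. Fix $\tau\in(0,1]$ so small that they lie in $[0,T]$ and contain no point of $Z$ and no point of the partition from Assumption \ref{A3}. Then
\begin{equation}\label{Efar}
\hat\sigma_e(t)\ge c\quad\mbox{for }t\in\Sigma(\tau),\ e\in E(\hat u(t)).
\end{equation}
A \emph{branch} $i$ is one of these neighborhoods together with a vector $e\in E(v)$, where $v$ is the value of $\hat u$ on the neighborhood. There are finitely many branches. For $t\in(0,\tau]$ put
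\[
\beta_i(t):=\hat\sigma_e(t_0\pm t),\qquad\psi_i(t):=\Psi(t_0\pm t)^\top e,\qquad P_i(t,\Lambda):=\beta_i(t)+\langle\psi_i(t),\Lambda\rangle.
\]
By Assumption \ref{A3}(a), $\beta_i$ and $\psi_i$ are polynomials of degree less than $\nu$ up to $O(t^\nu)$. Let $k_i$ be the lowest degree that occurs in the polynomial of $\beta_i$. If that polynomial is zero, let $k_i:=\nu$ and use Assumption \ref{A3}(b). In both cases $0\le k_i\le\nu$ and
\begin{equation}\label{Eexp}
ct^{k_i}\le\beta_i(t)\le Ct^{k_i},\qquad\psi_i(t)=\sum_{0\le j<k_i}c_{ij}t^j+O(t^{k_i}),\qquad t\in(0,\tau],
\end{equation}
with vectors $c_{ij}\in\R^q$.

Let $L$ be a subspace of $\R^q$. We call $i$ \emph{active on $L$} if some $c_{ij}$ with $j<k_i$ is not orthogonal to $L$. In that case let $j_i$ be the smallest such $j$, and put $c_i:=c_{ij_i}$. Then $j_i<k_i\le\nu$ and
\begin{equation}\label{Elead}
\big|\langle\psi_i(t),\Lambda\rangle-t^{j_i}\langle c_i,\Lambda\rangle\big|\le C|\Lambda|\,t^{j_i+1},\qquad\Lambda\in L.
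\end{equation}
For a fixed $\Lambda\in L$, it follows from (\ref{Eexp}) and (\ref{Elead}) that
\begin{equation}\label{Egood}
\begin{array}{l}
\mbox{if $i$ is not active, or if $i$ is active and $\langle c_i,\Lambda\rangle>0$, then}\\
P_i(\cdot,\alpha\Lambda)\ge\beta_i/2\mbox{ on $(0,\tau]$ for all sufficiently small $\alpha\ge0$.}
\end{array}
\end{equation}
Indeed, in the first case $\langle\psi_i,\Lambda\rangle=O(\beta_i)$. In the second, $\langle\psi_i,\Lambda\rangle$ is bounded and is positive near $t=0$, while $\beta_i$ is bounded away from zero elsewhere.

Finally, for $\delta>0$ we call $\Lambda\in\R^q$ \emph{$\delta$-admissible} if $|\Lambda|\le1$ and, for every branch $i$ and every $t\in[\delta,\tau/2]$, there is $t'\in[t,2t]$ with $P_i(t',\Lambda)\ge-\delta^\nu$.

The proof rests on two lemmas. The first removes one dimension from the space of multipliers.

\begin{lemma}\label{L2}
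Every subspace $L\ne\{0\}$ of $\R^q$ contains a subspace $L'$ of dimension $\dim L-1$ such that, with a constant $C$ depending also on $L$,
\[
\dist(\Lambda,L')\le C\delta\quad\mbox{for all $\delta>0$ and all $\delta$-admissible $\Lambda\in L$.}
\]
\end{lemma}

\begin{proof}{}
Suppose that some non-zero $\Lambda\in L$ satisfies $\langle c_i,\Lambda\rangle>0$ for all $i$ active on $L$. By (\ref{Efar}) and (\ref{Egood}), $\hat\lambda+\alpha\Lambda$ is then a multiplier for small $\alpha>0$, contrary to uniqueness. So no such $\Lambda$ exists, and in particular some branch is active. By Gordan's theorem of the alternative there are $\mu_i\ge0$, not all zero, with
\begin{equation}\label{EGordan}
\sum_{i\ \rm active}\mu_i\langle c_i,\Lambda\rangle=0\quad\mbox{for all }\Lambda\in L.
\end{equation}
Choose $i_0$ with $\mu_{i_0}>0$ and put $L':=\{\Lambda\in L:\langle c_{i_0},\Lambda\rangle=0\}$. This is a hyperplane in $L$, since $c_{i_0}$ is not orthogonal to $L$.

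Let $\Lambda\in L$ be $\delta$-admissible. We may assume $\delta\le\tau/2$, because $|\Lambda|\le1$. For each active $i$ there is $t\in[\delta,2\delta]$ with
\[
-\delta^\nu\le P_i(t,\Lambda)\le t^{j_i}\big(\langle c_i,\Lambda\rangle+Ct\big),
\]
where we used (\ref{Eexp}), (\ref{Elead}) and $k_i\ge j_i+1$. Since $j_i\le\nu-1$, this gives $\langle c_i,\Lambda\rangle\ge-C\delta$. Then (\ref{EGordan}) yields $|\langle c_{i_0},\Lambda\rangle|\le C\delta$, which is the claim.
\end{proof}

\begin{lemma}\label{L3}
There are $\delta_0,C>0$ with the following property. Let $0<\delta\le\delta_0$ and $|\Lambda|\le1$, and let $\sigma\in L^\infty$ and $u\in\U$ satisfy $0\in\sigma+N_\U(u)$ and
\[
\|\sigma-\hat\sigma-\Psi\Lambda\|_\infty\le\delta^\nu,\qquad\int_0^T|\langle\sigma,u-\hat u\rangle|\dd t\le\delta^{\nu+1}.
\]
Then $|\Lambda|+d^*(u,\hat u)\le C\delta^{1/\nu^{q-1}}$.
\end{lemma}

\begin{proof}{}
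\emph{Admissibility.} Let $\ell_*$ be the length of the shortest edge of $U$. For $e\in E(\hat u(t))$ the point $\hat u(t)+\ell_*e$ lies in $U$. Since $u(t)$ minimizes $\langle\sigma(t),\cdot\rangle$ on $U$, we get
\[
\ell_*\sigma_e(t)\ge\langle\sigma(t),u(t)-\hat u(t)\rangle\quad\mbox{a.e.}
\]
Every interval of length at least $\delta$ contains a set of positive measure on which $|\langle\sigma,u-\hat u\rangle|\le\delta^\nu$. Applying this to $t_0\pm[t,2t]$, we find $t'\in[t,2t]$ with $P_i(t',\Lambda)\ge-(1+1/\ell_*)\delta^\nu$. Hence $\Lambda$ is $C\delta$-admissible.

\emph{Estimate of $\Lambda$.} Lemma \ref{L2} provides fixed subspaces
\[
\R^q=L_q\supset L_{q-1}\supset\dots\supset L_0=\{0\},\qquad\dim L_k=k.
\]
For $k=0,\dots,q$ let $\Lambda_k$ be the orthogonal projection of $\Lambda$ on $L_k$. For $k\ge1$ put $\eta_k:=\delta^{1/\nu^{q-k}}$; we take $\delta_0\le1$, so that $\eta_k\le1$. We know that $\Lambda_q=\Lambda$ is $C\eta_q$-admissible. If $\Lambda_k$ is $C\eta_k$-admissible, then Lemma \ref{L2} gives $|\Lambda_k-\Lambda_{k-1}|\le C\eta_k$. For $k\ge2$, passing from $\Lambda_k$ to $\Lambda_{k-1}$ thus changes each $P_i$ by at most $C\eta_k=C\eta_{k-1}^\nu$, so $\Lambda_{k-1}$ is $C\eta_{k-1}$-admissible. By induction, with $\eta:=\eta_1=\delta^{1/\nu^{q-1}}$,
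\begin{equation}\label{Eline}
|\Lambda|\le C\eta,\qquad|\Lambda-\Lambda_1|\le C\eta^\nu,\qquad\Lambda_1\mbox{ is $C\eta$-admissible}.
\end{equation}

\emph{Estimate of $d^*$.} We claim that for a large constant $K\ge1$, small $\delta_0$, and every branch $i$,
\begin{equation}\label{Ehalf}
P_i(t,\Lambda_1)\ge\beta_i(t)/2\quad\mbox{for }K\eta\le t\le\tau.
\end{equation}
Write $\Lambda_1=\alpha\Lambda^0$, where $0\le\alpha\le C\eta$ and $\Lambda^0$ is one of the two unit vectors of $L_1$. By (\ref{Egood}) we need only consider branches active on $L_1$ with $\langle c_i,\Lambda^0\rangle<0$. Admissibility gives a point $t'$ with $\eta\le t'\le C\eta$ at which, by (\ref{Eexp}) and (\ref{Elead}),
\[
-C\eta^\nu\le P_i(t',\Lambda_1)\le C\eta^{k_i}-c\,\alpha\,\eta^{j_i}.
\]
As $k_i\le\nu$, this implies $\alpha\le C\eta^{k_i-j_i}$. For $t\ge K\eta$ we obtain
\[
|\langle\psi_i(t),\Lambda_1\rangle|\le C\alpha t^{j_i}\le C(\eta/t)^{k_i-j_i}t^{k_i}\le CK^{-1}\beta_i(t),
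\]
and (\ref{Ehalf}) follows.

Combining (\ref{Eexp}), (\ref{Eline}), (\ref{Ehalf}) and $\delta\le\eta$, we have on each branch
\[
\sigma_e(t_0\pm t)\ge P_i(t,\Lambda_1)-C|\Lambda-\Lambda_1|-\delta^\nu\ge ct^\nu-C\eta^\nu>0
\]
for a.e.\ $t\in[K\eta,\tau]$, after increasing $K$. For a.e.\ $t\in\Sigma(\tau)$ and $e\in E(\hat u(t))$, (\ref{Efar}) gives $\sigma_e(t)\ge c-C\eta>0$ if $\delta_0$ is small. Thus $\hat u(t)$ is the only minimizer of $\langle\sigma(t),\cdot\rangle$ for a.e.\ $t\in\Sigma(K\eta)$, and $d^*(u,\hat u)\le K\eta$.
\end{proof}

\begin{proof}{ of Theorem \ref{T1}}
Let $y$ and $z$ satisfy i)--iii) with a small $b\le\min\{1,\alpha_0\}$. Put
\[
\e:=\|z\|,\qquad\Lambda:=\lambda-\hat\lambda,\qquad r:=\|u-\hat u\|_1,\qquad D:=|\Lambda|+d^*(u,\hat u).
\]
Then $r\le CD$ and $D\le T+1$, so we may assume $\e D\le1$. The function $\sigma:=\nabla_uH(\cdot,x,p)-\rho$ satisfies $0\in\sigma+N_\U(u)$. For small $b$ all trajectories stay in a fixed neighborhood of $\hat x$, and Gr\"onwall's inequality gives
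\begin{gather}
\|\sigma-\sigma[u,\lambda]\|_\infty+|G(u)|\le C\e,\qquad\|\sigma[u,\lambda]-\sigma[\hat u,\lambda]\|_\infty\le Cr,\label{EG1}\\
\|x-\hat x\|_{1,1}+\|p-\hat p\|_{1,1}\le C(\e+D).\label{EG2}
\end{gather}
Since $\langle\sigma,u-\hat u\rangle\le0$ a.e., we have
\begin{align}
M(u,\lambda)+\int_0^T|\langle\sigma,u-\hat u\rangle|\dd t
&=\int_0^T\langle\sigma[u,\lambda]-\sigma,u-\hat u\rangle\dd t-\langle\Lambda,G(u)\rangle\nonumber\\
&\le C\e D.\label{Eenergy}
\end{align}
By Assumption \ref{A2}, each of the two terms on the left is at most $C\e D$, and
\begin{equation}\label{Er}
r^{\nu+1}\le C\e D.
\end{equation}

Next we show that
\begin{equation}\label{Efeed}
\|\sigma[u,\lambda]-\sigma[\hat u,\lambda]\|_\infty\le C(\e D)^{1/\omega}.
\end{equation}
For general problems this follows from (\ref{EG1}) and (\ref{Er}). For linear problems the left-hand side is zero.

For convex problems we use a standard inequality. Let $\varphi$ be convex, with $\varphi(\bar x)=0$, $\nabla\varphi(\bar x)=0$, and with a gradient that is Lipschitz with constant $K$ on the ball of radius $2|x-\bar x|$ around $\bar x$. Then
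\[
0\le\varphi\big(x-K^{-1}\nabla\varphi(x)\big)\le\varphi(x)-\frac{|\nabla\varphi(x)|^2}{2K}\le\langle\nabla\varphi(x),x-\bar x\rangle-\frac{|\nabla\varphi(x)|^2}{2K}.
\]
Apply this to $w(t,\cdot)$ and $l$, after subtracting their linearizations at $\hat x(t)$ and $\hat x(T)$. In view of (\ref{Econv}) and (\ref{Eenergy}),
\[
\|\delta w\|_2^2+|\delta l|^2\le CM(u,\lambda)\le C\e D.
\]
The difference $p[u,\lambda]-p[\hat u,\lambda]$ solves a linear equation with forcing term $-\delta w$ and terminal value $\delta l$. This gives (\ref{Efeed}) with $\omega=2$.

In all three classes $\omega\nu\ge\nu+1$. So by (\ref{EG1}), (\ref{Eenergy}) and (\ref{Efeed}), the hypotheses of Lemma \ref{L3} hold for small $b$ with
\[
\delta:=C\big(\e^{1/\nu}+(\e D)^{1/(\omega\nu)}\big).
\]
(If $\e=0$, they hold for every $\delta>0$, and $D=0$.) Therefore
\[
D\le C\e^{1/\nu^q}+C(\e D)^{1/(\omega\nu^q)}.
\]
Hence $D\le C\e^{1/\nu^q}$ or $D^{\omega\nu^q-1}\le C\e$. Since $\omega\nu^q-1\ge\nu^q$, in both cases $D\le C\e^\theta$. The two estimates of the theorem now follow from (\ref{EG2}) and (\ref{Er}). They imply HSMs-R because $r\le Cd^*(u,\hat u)$.
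\end{proof}

%################################################################
\section{Examples}

We write $A\asymp A'$ if $A/A'$ lies between two positive constants that depend only on $\nu$ and $q$. The next lemma describes one link of the chain used in Theorem \ref{T2}(a).

\begin{lemma}\label{L4}
Let $\nu\ge2$, $\beta>0$ and $0<\ell\le\beta^{1/\nu}$. There is $\alpha>0$ such that
\[
J:=\{t>0:\ t^\nu-\alpha t^{\nu-1}+\beta<0\}
\]
is an interval of length $\ell$. Moreover,
\[
J\subset(0,\alpha),\qquad\alpha\asymp\inf J\asymp\sup J\asymp\beta^{1/\nu},\qquad\alpha\int_Jt^{\nu-1}\dd t\asymp\beta\ell.
\]
\end{lemma}

\begin{proof}{}
Clearly $J\subset(0,\alpha)$ for every $\alpha>0$. With $t=\beta^{1/\nu}\xi$, the inequality defining $J$ becomes $\xi+\xi^{1-\nu}<\alpha\beta^{-1/\nu}$. The left-hand side is positive and strictly convex on $(0,\infty)$, and tends to infinity at both ends. The length of its sublevel interval thus grows continuously from $0$ to $\infty$, and takes the value $\ell\beta^{-1/\nu}\le1$. The non-empty sublevel intervals of length at most $1$, and the corresponding levels, lie in a fixed compact subset of $(0,\infty)$. All the claims follow.
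\end{proof}

\begin{proof}{ of Theorem \ref{T2}(a)}
Let $T=1$, $u=(u_0,\dots,u_{q+1})\in U:=[0,1]^{q+2}$ and $x\in\R^{q+2}$. Writing $X:=(x_{q+1}(1),x_{q+2}(1))$, we minimize
\[
F(X)+\int_0^1t^\nu(u_0+\dots+u_{q+1})\dd t
\]
subject to $x(0)=0$, $x_1(1)=\dots=x_q(1)=0$, and
\[
\dot x_i=u_{i-1}-t^{\nu-1}u_i\quad(1\le i\le q),\qquad\dot x_{q+1}=u_q,\qquad\dot x_{q+2}=u_{q+1}.
\]
The function $F$ is chosen below. It will have a Lipschitz gradient and satisfy
\begin{equation}\label{EF}
\nabla F(0)=0,\qquad\langle\nabla F(X),X\rangle\ge0\quad\mbox{for }X\in[0,1]^2.
\end{equation}
The adjoint function is the constant $p=(\lambda,\nabla F(X))$. With the abbreviation $\lambda_{q+1}:=\partial_1F(X)$, the components of $\sigma[u,\lambda]$ are
\begin{gather*}
\sigma_0=t^\nu+\lambda_1,\qquad\sigma_{q+1}=t^\nu+\partial_2F(X),\\
\sigma_i=t^\nu-\lambda_it^{\nu-1}+\lambda_{i+1}\qquad(1\le i\le q).
\end{gather*}

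The reference solution is $\hat y=0$, and $\hat u=0$ is the unique minimizer. We have $\hat\sigma=t^\nu(1,\dots,1)$ and $Z=\{0\}$, so Assumptions \ref{A1} and \ref{A3} hold. Assumption \ref{A2} follows from (\ref{EF}) and Lemma \ref{L1}, since
\[
M(u,\lambda)=\int_0^1\langle\hat\sigma,u\rangle\dd t+\langle\nabla F(X),X\rangle.
\]
If $\lambda$ is a multiplier, then $\lambda_{q+1}=0$ and all $\sigma_i$ are non-negative. At $t=0$ this gives $\lambda_1,\dots,\lambda_q\ge0$. If $\lambda_{i+1}=0$, then $\sigma_i\ge0$ near $t=0$ forces $\lambda_i\le0$. Descending from $i=q$, we find $\lambda=0$. So the multiplier is unique.

\emph{The last link.} For a sequence of numbers $r\to0^+$ we choose $u_{q+1}$, a number $\lambda_q$, and an interval $J_q$, and let $u_q$ be the indicator function of $J_q$. The choice will be such that $u_q$ and $u_{q+1}$ satisfy the minimum condition, $d^*(u_{q+1},0)\le r$, and
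\begin{equation}\label{Estart}
\lambda_q\to0,\qquad J_q\subset(0,\lambda_q),\qquad\sup J_q\asymp\lambda_q,\qquad\lambda_q\int_{J_q}t^{\nu-1}\dd t\asymp\lambda_q^{\omega\nu}.
\end{equation}

In the linear case take $F=0$, $u_{q+1}=0$, $\lambda_q=r$ and $J_q=(0,r)$. Then $\sigma_q=t^{\nu-1}(t-r)$, and (\ref{Estart}) holds with $\omega\nu=\nu+1$.

In the convex case take $F=X_1^2/2$ and $u_{q+1}=0$. Let $\lambda_q$ and $J_q$ be given by Lemma \ref{L4} with $\beta=\ell=r$. Then $\lambda_{q+1}=X_1=r$, so $J_q=\{\sigma_q<0\}$. Since $\beta\ell=r^2\asymp\lambda_q^{2\nu}$, we have (\ref{Estart}) with $\omega=2$.

In the general case take
\[
F(X):=X_1|X|\exp(-2\sin\ln|X|),\qquad F(0):=0.
\]
This function is smooth away from the origin, and $F(e^{2\pi}X)=e^{4\pi}F(X)$. So its second derivatives are bounded, $\nabla F(0)=0$, and $\nabla F$ is Lipschitz. Also
\[
\langle\nabla F(X),X\rangle=2F(X)(1-\cos\ln|X|),
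\]
which gives (\ref{EF}). On the circles $|X|=R:=e^{-2\pi k}$, $k=1,2,\dots$, we have
\[
\nabla F(X)=R^{-1}\big(X_2^2,\,-X_1X_2\big).
\]
Let $r\in(0,R)$ solve $r^2+R^2r^{2\nu-2}=R^2$, so that $r\asymp R$. Let $u_{q+1}$ be the indicator function of $(0,r)$. Let $\lambda_q$ and $J_q$ be given by Lemma \ref{L4} with $\beta=r^2/R$ and $\ell=Rr^{\nu-1}$; the lemma applies for large $k$. Then $X=(\ell,r)$ lies on the circle of radius $R$, and $\nabla F(X)=(\beta,-r^\nu)$. Hence $J_q=\{\sigma_q<0\}$ and $\sigma_{q+1}=t^\nu-r^\nu$, as required. Since $\beta\ell=r^{\nu+1}$ and $\lambda_q^\nu\asymp r$, we have (\ref{Estart}) with $\omega=\nu+1$.

\emph{The other links.} For $i=q-1,\dots,1$ in turn, let $\lambda_i$ and $J_i$ be given by Lemma \ref{L4} with $\beta=\lambda_{i+1}$ and
\[
\ell=\ell_i:=\int_{J_{i+1}}t^{\nu-1}\dd t.
\]
This is allowed, because $\ell_i\le\lambda_{i+1}^\nu\le\lambda_{i+1}^{1/\nu}$ for small $r$. Let $u_i$ be the indicator function of $J_i$, let $u_0=0$, and put $\e=\ell_0:=\int_{J_1}t^{\nu-1}\dd t$. All components of $u$ satisfy the minimum condition. The definition of $\ell_i$ says that $x_{i+1}(1)=0$, and $x_1(1)=0$ holds if the initial value of $x_1$ is changed to $\e$. We have thus solved $z\in\Phi(y)$ for a perturbation of the initial state with $\|z\|=\e$, and $y\to\hat y$ as $r\to0$.

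By Lemma \ref{L4}, $\lambda_i^\nu\asymp\lambda_{i+1}$ and $\lambda_i\ell_{i-1}\asymp\lambda_{i+1}\ell_i$ for $1\le i<q$. Together with (\ref{Estart}), this gives
\[
\lambda_1\e\asymp\lambda_q\ell_{q-1}\asymp\lambda_q^{\omega\nu}\asymp\lambda_1^{\omega\nu^q},\qquad\mbox{that is,}\qquad\lambda_1\asymp\e^\theta.
\]
Finally, $p_1\equiv\lambda_1$ and $d^*(u,0)\ge\sup J_1\asymp\lambda_1$. In the linear and convex cases the perturbed problem is convex, so its normal extremals are optimal.
\end{proof}

In the linear and general examples $\|u\|_1\ge r$ and $r^{\nu+1}\asymp\lambda_1\e\asymp\e^{1+\theta}$. So in these two classes the $L^1$-estimate of Theorem \ref{T1} is sharp as well.

\begin{proof}{ of Theorem \ref{T2}(b)}
Let $\nu$ be even, $n=q\nu+1$, $T=q+1$, $U=[0,1]$, and
\[
\dot x_1=x_2,\quad\dots,\quad\dot x_{n-1}=x_n,\quad\dot x_n=u,\qquad x(0)=0.
\]
For every polynomial $\psi$ of degree at most $q\nu$, the integral $\int_0^T\psi u\dd t$ is a linear function of $x(T)$. Put $\beta(t):=\prod_{i=1}^q(t-i)^\nu$ and, with $\lambda_{q+1}:=0$,
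\[
S_\lambda(t):=1+\sum_{i=1}^q\Big(\frac{\lambda_{i+1}}{(t-i)^\nu}-\frac{\lambda_i}{t-i}\Big).
\]
Then $\beta S_\lambda$ is a polynomial of degree at most $q\nu$ that depends affinely on $\lambda$. We take $w=s=0$ and choose the linear functions $l$ and $h$ so that
\[
l(x(T))+\langle\lambda,h(x(T))\rangle=\int_0^T\beta S_\lambda u\dd t\quad\mbox{for all }\lambda\in\R^q.
\]
Thus $\sigma[u,\lambda]=\beta S_\lambda$. The reference solution has $\hat u=0$, $\hat\lambda=0$ and $\hat\sigma=\beta$, and Assumptions \ref{A1}--\ref{A3} hold. If $\lambda_{i+1}=0$ and $\lambda_i\ne0$, then $S_\lambda$ tends to $-\infty$ on one side of $t=i$. So $\lambda=0$ is the only multiplier, and Theorem \ref{T1} gives HSMs-R with the exponent $\theta$ of the linear class.

The origin is interior to the convex set $G(\U)$. Otherwise some $\lambda\ne0$ would satisfy $\langle\lambda,G(u)\rangle\ge0$ for all $u\in\U$, and this $\lambda$ would be a multiplier. Hence the convex function
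\[
V(\chi):=\min\Big\{\int_0^T\beta u\dd t:\ u\in\U,\ G(u)=\chi\Big\}
\]
is finite near zero; the minimum is attained by weak compactness. A minimizer $u$ satisfies the minimum condition with the vector $\lambda$ if and only if $-\lambda\in\partial V(\chi)$. In particular $\partial V(0)=\{0\}$.

For $\chi_\e:=(-\e,0,\dots,0)$ with small $\e>0$, take a minimizer $u^\e$ and a vector $\lambda^\e\in-\partial V(\chi_\e)$. They give a solution $y^\e$ of $z\in\Phi(y)$ with $\|z\|=\e$. By continuity of $V$ and upper semicontinuity of $\partial V$ \cite[Sections 23, 24]{Rock}, we have $V(\chi_\e)\to0$ and $\lambda^\e\to0$. Then $\|u^\e\|_1\to0$ by Lemma \ref{L1}, and $y^\e\to\hat y$ by Theorem \ref{T1}. The subgradient inequality and weak duality give
\begin{equation}\label{Edual}
\e\lambda_1^\e\ge V(\chi_\e)\ge\e\lambda_1-\int_0^T\max\{0,-\beta S_\lambda\}\dd t\quad\mbox{for every }\lambda\in\R^q.
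\end{equation}

Choose a small $\lambda_1>0$ and $\lambda_{i+1}:=(2\lambda_i)^\nu$ for $1\le i<q$. Given $t$, let $i$ be a nearest point of $\{1,\dots,q\}$. The terms of the sum in $S_\lambda(t)$ with other indices add up to at least $-1/2$. The $i$-th term is at least $-1/2$ unless $0<t-i<2\lambda_i$, and in that range it is non-negative if $i<q$. Hence $S_\lambda<0$ only on $(q,q+2\lambda_q)$, where $-\beta S_\lambda\le C\lambda_q(t-q)^{\nu-1}$. The integral in (\ref{Edual}) is therefore at most
\[
C\lambda_q^{\nu+1}\le C\lambda_1^{(\nu+1)\nu^{q-1}}=C\lambda_1^{1+1/\theta}.
\]
Taking $\lambda_1=c\e^\theta$ with a small constant $c$, we obtain $\lambda_1^\e\ge c\e^\theta/2$. So no larger exponent is possible.
\end{proof}

We conclude with two examples showing that neither of the additions to the assumptions of \cite{DV} can be dropped. In both, $T=q=1$, $(u_0,u_1)\in[0,1]^2$, $x(0)=0$, the cost is $\int_0^1t^\nu(u_0+u_1)\dd t$, and $\hat y=0$.

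\begin{example}
\emph{Growth at $\lambda=\hat\lambda$ alone is not enough.} Let $\nu\ge2$ and
\[
\dot x_1=u_0-t^{\nu-1}u_1,\qquad\dot x_2=u_1,\qquad h(x)=x_1+\varphi(x_2),
\]
where $\varphi(r):=|r|^\nu(1/\nu-\sin\ln|r|)$ and $\varphi(0):=0$. Then $\sigma_0=t^\nu+\lambda$ and $\sigma_1=t^\nu-\lambda t^{\nu-1}+\lambda\varphi'(x_2(1))$. Assumptions \ref{A1} and \ref{A3} hold, and the multiplier is unique. The inequality in Assumption \ref{A2} holds for $\lambda=0$, since $\sigma[u,0]=\hat\sigma$. For $r=e^{-2\pi k}$ we have $\varphi(r)=r^\nu/\nu$ and $\varphi'(r)=0$. So $\lambda=r$, $u_0=0$, and the indicator function $u_1$ of $(0,r)$ give exact solutions of $0\in\Phi(y)$. They converge to $\hat y$, and HSMs-R fails for every exponent.
\end{example}

\begin{example}
\emph{The Lipschitz condition in Assumption \ref{A3}(a) cannot be replaced by a H\"older condition.} Let $\nu\ge1$, $\dot x=u_0+(t^\nu\ln t)u_1$ and $h(x)=x$. The problem is linear, with $\sigma_0=t^\nu+\lambda$ and $\sigma_1=t^\nu(1+\lambda\ln t)$, and the multiplier is unique. All assumptions hold, except that the derivative of order $\nu-1$ of $\Psi$ is only H\"older continuous, with every exponent less than one. For $\lambda>0$, take $u_0=0$ and let $u_1$ be the indicator function of $(0,e^{-1/\lambda})$. The only non-zero residual is $x(1)$, and $|x(1)|\le e^{-1/\lambda}$. Again HSMs-R fails for every exponent.
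\end{example}

\begin{remark}
The general example in Theorem \ref{T2}(a) uses a terminal cost that is only of class $C^{1,1}$, as Assumption \ref{A1} allows. Polynomial data behave almost as badly. In the same problem take $F=X_1X_2$, which satisfies (\ref{EF}). Let $u_{q+1}$ be the indicator function of $(0,r)$, let the other controls vanish, and put $\lambda_i=r^{1/\nu^{q+1-i}}$. Then $\sigma_i\ge0$ for $i\le q$, and we obtain a solution of $z\in\Phi(y)$ in which the only perturbation is $\rho_{q+1}\equiv r^\nu$. Thus $\lambda_1=\|z\|^{1/\nu^{q+1}}$. For general problems with polynomial data, the best exponent therefore lies between $1/(\nu^{q+1}+\nu^q-1)$ and $1/\nu^{q+1}$. We have not determined its exact value.
\end{remark}

%################################################################
\end{document}
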